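\documentclass[a4paper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{lem}{Lemma}
\newtheorem{theor}{Theorem}
\DeclareMathOperator{\dft}{DFT}
\DeclareMathOperator{\gl}{GL}
\newcommand{\F}{\mathbb F_2}
\newcommand{\A}{\mathcal A}
\newcommand{\mypar}[1]{\medskip\noindent{\bf #1.}}

\title{Characterizing and Enumerating Walsh-Hadamard Transform Algorithms with Arbitrary Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Serre and P\"uschel determined which sequences of butterfly arrays and linear permutations compute the Walsh-Hadamard transform on $2^n$ points. We remove the linearity assumption: we characterize and parametrize the algorithms with arbitrary permutations. The linear algorithms all have the same dataflow graph. In general there are $\lambda^{(1+o(1))n2^{n-1}}$ non-isomorphic graphs, for a constant $1.543<\lambda<2.576$, and almost none of them comes from a Cooley-Tukey recursion. The classification extends to general gates and to the Fourier transform of every abelian group of order $2^n$.
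\end{abstract}

\section{Introduction}
The usual fast algorithms for the \emph{Walsh-Hadamard transform} (WHT) on $2^n$ points are derived with the Cooley-Tukey recursion \cite{CT,JP}. They execute $n$ arrays of \emph{butterflies}, and differ only in the permutations placed around these arrays. Serre and P\"uschel \cite{SP} found all the valid choices among the permutations that act linearly on the bits of the indices.

This article solves the same problem for all permutations. We give two conditions that decide whether an algorithm computes the WHT (Theorem~\ref{trm:char}) and a parametrization of the solutions (Theorem~\ref{trm:enum}). We then estimate their number (Theorem~\ref{trm:size}). Finally, we treat more general circuits and the discrete Fourier transform (DFT), for which the problem was raised in \cite{SP} (Theorem~\ref{trm:other}).

\subsection{Background and notation}
\mypar{Hadamard matrix} Let $n\ge1$, $N=2^n$ and $G=\F^n$. We identify an index $0\le x<N$ with its vector of bits. The WHT and the butterfly are given by
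\[
H_n[y,x]=(-1)^{x\cdot y}\quad(x,y\in G),\qquad \dft_2=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
The orthogonal of a subspace $V$ is $V^\perp$. The \emph{direction} of an affine subspace $x+V$ is $V$. The number of $p$-dimensional subspaces of $G$ is $\binom np_2$.

\mypar{Sequence of permutations} For a sequence $\pi=(\pi_0,\dots,\pi_n)$ of $N\times N$ permutation matrices, we set
\[
W(\pi)=\pi_0D\pi_1D\cdots\pi_{n-1}D\pi_n,\qquad D=I_{N/2}\otimes\dft_2.
\]
The set of \emph{WHT algorithms} is $\A_n=\{\pi\mid W(\pi)=H_n\}$.

\mypar{Linear algorithms} Suppose that each $\pi_i$ is a map $x\mapsto P_ix$ with $P_i\in\gl_n(\F)$. The \emph{spreading matrix} $X$ has as its $k$-th column the last column of $P_0\cdots P_{n-k}$. The main theorem of \cite{SP} states that $\pi\in\A_n$ if and only if $P_0\cdots P_n=XX^T$ and, for each $k$, the $k$-th row of $X^{-1}$ is the last row of $(P_0\cdots P_{n-k})^{-1}$. Every $X\in\gl_n(\F)$ occurs. We use these results for comparison only.

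\mypar{Dataflow} The \emph{dataflow} of $\pi$ is the directed graph whose vertices are the inputs, the butterflies and the outputs. Its edges are called \emph{wires}. We number the arrays in the order of execution and call them \emph{stages} $1,\dots,n$. A wire has \emph{level} $k$ if it leaves stage $k$, and level $0$ if it leaves an input.

A butterfly has input ports $0$ and $1$, and output ports $0$ (the sum) and $1$ (the difference). A path that enters it by port $\alpha$ and leaves it by port $\beta$ collects the sign $(-1)^{\alpha\beta}$. The entry $W(\pi)[y,x]$ is the sum of the signs of the paths from $x$ to $y$.

\mypar{Spreading vectors} For a wire or an input $w$, let $b(w)\in G$ be the output that is reached from $w$ by leaving every butterfly by port $0$. If a butterfly $g$ has the outgoing wires $w_0$ and $w_1$, its \emph{spreading vector} is
\[
u(g)=b(w_0)+b(w_1).
\]
In a linear WHT algorithm, the spreading vectors of stage $k$ all equal the $k$-th column of $X$. In general they vary within a stage.

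\subsection{Problem statement}
Only $2^{O(n^2)}$ of the $N!$ permutations are linear, and the others have no bit-matrix to which the above conditions could apply. We want a test for $\pi\in\A_n$ whose cost is close to the size of $\pi$, a description of $\A_n$ without repetitions, and the number of different dataflows.

\subsection{Characterization of WHT algorithms}
The following theorem, proved in Section~\ref{sec:char}, says that each butterfly has to separate the inputs that reach it by a parity check.

\begin{theor}\label{trm:char}
A sequence $\pi$ of arbitrary permutations belongs to $\A_n$ if and only if both of the following hold.
\begin{itemize}
\item For every input $x$,
\begin{equation}\label{equ:sum} b(x)=0. \end{equation}
\item Whenever a path leads from an input $x$ to the input port $\alpha$ of a butterfly $g$,
\begin{equation}\label{equ:port} x\cdot u(g)=\alpha. \end{equation}
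\end{itemize}
Neither condition implies the other.
\end{theor}

\mypar{Cost} A sequence $\pi$ occupies $(n+1)N$ words of $n$ bits. The conditions can be checked deterministically with $O(n^2N)$ operations on such words (Section~\ref{sec:cost}), while $W(\pi)$ has $N^2$ entries.

\subsection{Enumeration of WHT algorithms}
\mypar{Flag fields} A \emph{flag} is a chain of subspaces $V_0\subset V_1\subset\dots\subset V_n=G$ with $|V_k|=2^k$. A \emph{flag field of order $n$} assigns a flag $(V_k(x,y))_k$ to each point of $G\times G$ in such a way that, for all $k,x,y$,
\begin{equation}\label{equ:field}
V_k\text{ is constant on }\bigl(x+V_k(x,y)\bigr)\times\bigl(y+V_k(x,y)^\perp\bigr).
\end{equation}
The rectangles in \eqref{equ:field} are the \emph{tiles of level $k$}. They partition $G\times G$ into $N$ sets of $N$ points. The rectangles
\[
\bigl(x+V_k(x,y)\bigr)\times\bigl(y+V_{k-1}(x,y)^\perp\bigr)
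\]
are the \emph{cells of stage $k$}. By Lemma~\ref{lem:cell}, there are $N/2$ of them. Each is the union of two \emph{incoming} tiles of level $k-1$, and also of two \emph{outgoing} tiles of level $k$. We call $A$ the \emph{input side} and $B$ the \emph{output side} of a rectangle $A\times B$. The number of flag fields of order $n$ is denoted by $a_n$.

\begin{theor}\label{trm:enum}
The set $\A_n$ is in bijection with the following choices:
\begin{itemize}
\item a flag field of order $n$;
\item for each stage, an ordering of its $N/2$ cells;
\item for each cell whose input side does not contain $0$, one of its two incoming tiles.
\end{itemize}
The cells are the butterflies, the tiles are the wires, and the chosen tile enters port $0$. In particular,
\begin{equation}\label{equ:count}
|\A_n|=a_n\cdot2^{nN/2-N+1}\cdot\bigl((N/2)!\bigr)^n.
\end{equation}
\end{theor}

The proof is in Section~\ref{sec:enum}. In a linear algorithm, the outputs reached from a wire of level $k$ form a coset of the span of the last $n-k$ columns of $X$. The algorithms of \cite{SP} therefore yield exactly the constant flag fields, and their dataflows are all isomorphic.

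\mypar{Cooley-Tukey algorithms} If $V_p$ is constant and $p+q=n$, a flag field splits into $2^q$ fields of order $p$ and $2^p$ fields of order $q$ (Lemma~\ref{lem:split}). This is the identity $H_n=(H_q\otimes I_{2^p})(I_{2^q}\otimes H_p)$ in an arbitrary basis. We say that a field, or an algorithm with this field, is \emph{Cooley-Tukey} if $n=1$, or if it splits into Cooley-Tukey fields for some $0<p<n$. This is more permissive than \cite{JP}, as each subtransform may use its own basis and its own recursion. The number of Cooley-Tukey fields is denoted by $c_n$.

Some fields do not split at all. For $n=4$, let $V_k(x,y)$ be spanned by the first $k$ canonical vectors in the following list:
\[
\begin{array}{c|cc}
&y_1=0&y_1=1\\\hline
x_4=0&e_1,e_3,e_2,e_4&e_1,e_2,e_4,e_3\\
x_4=1&e_2,e_1,e_3,e_4&e_2,e_1,e_4,e_3
\end{array}
\]
Then \eqref{equ:field} holds, and none of $V_1,V_2,V_3$ is constant.

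\mypar{\boldmath Size of $\A_n$} It takes about $n$ bits to name the endpoint of a wire. The next theorem, proved in Section~\ref{sec:size}, shows that the dataflow of a WHT algorithm contains only a constant number of bits per butterfly. It also shows that the Cooley-Tukey recursion misses almost all algorithms.

\begin{theor}\label{trm:size}
The values for $n\le4$ are those of Table~\ref{tab:size}. Moreover:
\begin{itemize}
\item The limit $\lambda=\lim_{n\to\infty}a_n^{1/(n2^{n-1})}$ exists, and $1.543<\lambda<2.576$. Hence
\[
\log_2|\A_n|=n2^{n-1}\bigl(n+\log_2(\lambda/e)+o(1)\bigr).
\]
\item Up to isomorphism of directed graphs, the algorithms of $\A_n$ have $\lambda^{(1+o(1))n2^{n-1}}$ dataflows.
\item For large $n$, the proportion of $\A_n$ whose dataflow is isomorphic to that of a Cooley-Tukey algorithm is at most $2^{-n2^{n-1}/1000}$.
\item The flag fields of order $n$ can be listed without repetition in time $O(a_n^{2.2})$.
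\end{itemize}
\end{theor}

\begin{table}[ht]\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
$n$&1&2&3&4\\\midrule
Constant flag fields (linear algorithms \cite{SP})&1&3&21&315\\
Cooley-Tukey flag fields, $c_n$&1&3&105&535\,185\\
All flag fields, $a_n$&1&3&105&736\,785\\
$|\A_n|$&1&24&46\,448\,640&$\approx2.6\cdot10^{29}$\\
\bottomrule
\end{tabular}
\caption{Flag fields and WHT algorithms of small order.}\label{tab:size}
\end{table}

\subsection{Other transforms and other circuits}\label{sec:other}
\mypar{Fourier transforms} Let $G=\prod_i\mathbb Z/m_i\mathbb Z$ be any abelian group of order $N=2^n$. Its Fourier matrix is $F[y,x]=\chi(x,y)=\prod_i\omega_i^{x_iy_i}$, where $\omega_i$ is a primitive $m_i$-th root of unity. Flag fields on $G$ are defined as before, with subgroups in place of subspaces and $V^\perp=\{y\mid\chi(v,y)=1\text{ for all }v\in V\}$. We still have $|V||V^\perp|=N$ and $V^{\perp\perp}=V$.

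\mypar{Sparse factorizations} A \emph{sparse factorization} is an identity $F=M_n\cdots M_1$, where the $M_k$ are complex $N\times N$ matrices with at most two non-zero entries per row. Replacing each $M_k$ by $E_kM_kE_{k-1}^{-1}$, where the $E_k$ are invertible monomial matrices and $E_0=E_n=I$, gives an \emph{equivalent} factorization.

\mypar{Unitary circuits} Ailon \cite{Ailon} showed that at least $nN/2$ unitary gates, each acting on two coordinates, are needed to compute $F/\sqrt N$. We call a circuit with exactly $nN/2$ such gates \emph{optimal}. Unitary monomial matrices may be inserted for free.

\begin{theor}\label{trm:other}\leavevmode
\begin{enumerate}
\item If a product of any number of permutation matrices and single butterflies $\dft_2\oplus I_{N-2}$ equals $H_n$, then its dataflow, ports included, is that of an element of $\A_n$.
\item The equivalence classes of sparse factorizations of $F$ are in bijection with the flag fields on $G$. There are $a_n$ classes for $H_n$, and exactly one for the DFT of size $2^n$.
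\item The gates of an optimal unitary circuit form $n$ arrays. Scaling each array by $\sqrt2$ gives a sparse factorization of $F$, and every class is obtained in this way.
\end{enumerate}
\end{theor}

The proof is in Section~\ref{sec:otherproof}. The uniqueness for the DFT has close predecessors. Papadimitriou \cite{Papa} proved that the FFT is the unique optimum in a model of information flow networks. Zheng, Riccietti and Gribonval proved the uniqueness of factorizations with prescribed butterfly supports \cite{ZRG1}, and gave conditions that identify unknown supports for two factors, which apply to the DFT \cite{ZRG2}. Our results do not concern unrestricted linear circuits, which can use fewer operations \cite{AR,OAI}.

\section{Proof of Theorem~\ref{trm:char}}\label{sec:char}
Exactly $N$ paths lead from a given input to the outputs. The proof compares their signs with the entries of $H_n$.

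Assume first \eqref{equ:sum} and \eqref{equ:port}. Two distinct paths from $x$ to the same output would enter some butterfly by different ports, which \eqref{equ:port} forbids. Hence there is exactly one path from $x$ to each output $y$. Let $w_0,\dots,w_n$ be its wires, and suppose that it enters the butterfly $g_k$ by port $\alpha_k$ and leaves it by port $\beta_k$. By definition, $b(w_k)=b(w_{k-1})+\beta_ku(g_k)$. As $b(w_0)=0$ and $b(w_n)=y$, we get
\[
x\cdot y=\sum_k\beta_k\,x\cdot u(g_k)=\sum_k\alpha_k\beta_k.
\]
The sign of the path is thus $(-1)^{x\cdot y}$, and $W(\pi)=H_n$.

Assume now $W(\pi)=H_n$. As $H_n$ has no zero entry, there is exactly one path from each $x$ to each $y$, and its sign is $(-1)^{x\cdot y}$. Take a path from $x$ to the port $\alpha$ of $g$. Extend it through either output port of $g$, and then through output ports $0$. The two extensions end at outputs that differ by $u(g)$, and their signs differ by the factor $(-1)^\alpha$. This is \eqref{equ:port}.

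Suppose that a path to the output $0$ leaves a butterfly by port $1$. Keep its part after this butterfly, and extend it backwards through either input port, and then through input ports $0$. We obtain two paths to the output $0$ with opposite signs, although row $0$ of $H_n$ is constant. So the path from any $x$ to the output $0$ uses only output ports $0$, which is \eqref{equ:sum}.

Finally, take an element of $\A_n$. Adding a fixed $c\ne0$ to all output indices preserves \eqref{equ:port} and violates \eqref{equ:sum}. Exchanging two inputs preserves \eqref{equ:sum} and changes $W(\pi)$, so it violates \eqref{equ:port}.\qed

\section{Proof of Theorem~\ref{trm:enum}}\label{sec:enum}
We first show that the tiles of a flag field are connected like the wires of a butterfly network (Lemma~\ref{lem:cell}). We then pass from factorizations to flag fields (Lemma~\ref{lem:tiles}) and back (Lemma~\ref{lem:fact}). The last step assigns the ports so that no scaling is needed. The three lemmas hold for every group $G$ of Section~\ref{sec:other}.

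For one fixed flag, tiles and the relation between the four tiles of a cell are familiar from the Walsh phase plane \cite{TV}. The rectangle bound in Lemma~\ref{lem:tiles} is classical and is related to the equality case of the uncertainty principle \cite{DS}. Sparse factorizations are analysed through rank-one blocks in \cite{ZRG1,ZRG2}.

\subsection{Cells of a flag field}
\begin{lem}\label{lem:cell}
The cells of stage $k$ partition $G\times G$ into $N/2$ sets. Halving the input side of a cell along $V_{k-1}$ gives two tiles of level $k-1$. Halving its output side along $V_k^\perp$ gives two tiles of level $k$.
\end{lem}
\begin{proof}
Let $A\times B$ be a tile of level $k-1$. The tile of level $k$ through $(x,y)\in A\times B$ meets it in $A\times(y+V_k(x,y)^\perp)$, which is one half of it. Exactly two tiles of level $k$ therefore meet $A\times B$. Their output sides are complementary halves of the coset $B$, so they are cosets of the same subgroup. Thus $V_k$ is constant on each tile of level $k-1$. Symmetrically, $V_{k-1}$ is constant on each tile of level $k$.

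Any point of the cell defined by $(x,y)$ is reached by changing $x$ within a tile of level $k$, and then $y$ within a tile of level $k-1$. Both $V_{k-1}$ and $V_k$ are therefore constant on this cell. As a cell has $2N$ points, the statements follow.
\end{proof}

\subsection{Flag fields and sparse factorizations}
A sparse factorization defines a graph with $N$ nodes on each level $0,\dots,n$ and one edge for each non-zero entry of a factor. For a node $w$, let $A(w)$ be the set of inputs that reach $w$, and $B(w)$ the set of outputs reached from $w$. If $w$ has level $k$, let $p_w$ be the corresponding row of $M_k\cdots M_1$.

\begin{lem}\label{lem:tiles}
The map $w\mapsto A(w)\times B(w)$ is a level-preserving bijection from the nodes to the tiles of a flag field. Nodes of consecutive levels are adjacent if and only if their tiles meet. For $y\in B(w)$, the row $p_w$ is a non-zero multiple of $\chi(\cdot,y)$ on $A(w)$, and it vanishes elsewhere.
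\end{lem}
\begin{proof}
At most $2^n$ paths from the inputs end at a given output, and $F$ has no zero entry. So each input is joined to each output by exactly one path, and the $N$ rectangles of a level partition $G\times G$.

Let $q_w$ be the column of $M_n\cdots M_{k+1}$ indexed by $w$. On $A(w)\times B(w)$ we have $\chi(x,y)=q_w(y)p_w(x)$. This gives the claim on $p_w$, and it implies
\[
\chi(x-x',y-y')=1\qquad\text{for }x,x'\in A(w),\ y,y'\in B(w).
\]
Let $V$ be generated by the differences of elements of $A(w)$. If the rectangle contains $(x,y)$, it is included in $(x+V)\times(y+V^\perp)$, which has $N$ points. Since $N$ rectangles cover $N^2$ points, none is empty and all these inclusions are equalities.

On level $k$ we have $|A(w)|\le2^k$. Equality holds at the outputs, and equality at a node forces equality at its predecessors. Every node reaches an output, so $|V|=2^k$. The sets $A(w)$ increase along the path from $x$ to $y$, so their subgroups form a flag, and these flags satisfy \eqref{equ:field}. Lastly, two tiles contain $(x,y)$ exactly when both nodes lie on this path, which gives the claim on adjacency.
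\end{proof}

Now take any flag field, and choose a \emph{base point} $a(t)\in A$ for each tile $t=A\times B$. Define the row vector
\[
r_t(x)=\begin{cases}\chi(x-a(t),y),&x\in A,\\0,&x\notin A,\end{cases}
\]
which does not depend on the choice of $y\in B$. Consider a cell with incoming tiles $t_0,t_1$ and an outgoing tile $t'$. For $y$ in the output side of $t'$, Lemma~\ref{lem:cell} gives
\begin{equation}\label{equ:step}
r_{t'}=\chi\bigl(a(t_0)-a(t'),y\bigr)\,r_{t_0}+\chi\bigl(a(t_1)-a(t'),y\bigr)\,r_{t_1}.
\end{equation}

\begin{lem}\label{lem:fact}
Every flag field comes from exactly one equivalence class of sparse factorizations.
\end{lem}
\begin{proof}
Take $a(t)=0$ on level $n$. Let $R_k$ have the rows $r_t$ of level $k$, in the natural order for $k=0$ and $k=n$. Then $R_0=I$ and $R_n=F$. By \eqref{equ:step}, $R_k=M_kR_{k-1}$, where the non-zero entries of $M_k$ join the tiles that meet. This is a sparse factorization. The tiles containing $(x,y)$ form a path from $x$ to $y$, so its flag field is the given one.

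If $F=M'_n\cdots M'_1$ has the same field, Lemma~\ref{lem:tiles} gives $M'_k\cdots M'_1=E_kR_k$ with $E_k$ invertible and monomial. The $R_k$ are invertible because $F$ is. Hence $E_0=E_n=I$ and $M'_k=E_kM_kE_{k-1}^{-1}$. Conversely, an equivalence only relabels the inner nodes of the graph, so it preserves the field.
\end{proof}

\subsection{Proof of Theorem~\ref{trm:enum}}
We return to $G=\F^n$. An algorithm $\pi\in\A_n$ is a sparse factorization whose nodes are the wires. By Lemmas~\ref{lem:cell} and~\ref{lem:tiles}, it has a flag field whose cells are the butterflies. The positions of the butterflies in the arrays give the orderings, and the input ports give the chosen tiles. We show that each set of choices comes from exactly one algorithm.

In a cell whose input side contains $0$, condition \eqref{equ:port} for $x=0$ forces the incoming tile whose input side contains $0$ to enter port $0$. The choices thus prescribe, in every cell, the tiles $t_0$ and $t_1$ that enter ports $0$ and $1$. Define base points by induction: $a(\{x\}\times G)=x$, and both outgoing tiles of a cell receive the base point $a(t_0)$. Then $a(t)=0$ whenever the input side of $t$ contains $0$, and in particular on level $n$.

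In a cell of stage $k$, the vector $v=a(t_0)+a(t_1)$ lies in $V_k\setminus V_{k-1}$. So $v\cdot y$ equals $0$ on one outgoing tile, which we call $t'_0$, and $1$ on the other, which we call $t'_1$. Equation \eqref{equ:step} becomes
\begin{equation}\label{equ:fly}
r_{t'_0}=r_{t_0}+r_{t_1},\qquad r_{t'_1}=r_{t_0}-r_{t_1}.
\end{equation}
Attach $t'_\beta$ to the output port $\beta$. All positions and ports are now fixed, which defines $\pi$. Each wire $t$ computes $r_t$, so $W(\pi)=H_n$.

In any algorithm with the same choices, the path from $a(t)$ to $t$ uses only input ports $0$, so its sign is $+1$. By Lemma~\ref{lem:tiles}, the wire $t$ then computes exactly $r_t$, and \eqref{equ:fly} forces the output ports. This proves the bijection.

The cells of stage $k$ whose input side contains $0$ have output sides of size $2^{n-k+1}$ that partition $G$. There are $2^{k-1}$ of them, hence $N-1$ over all stages. This gives \eqref{equ:count}.\qed

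\subsection{Cost of the characterization}\label{sec:cost}
We count sums, inner products, comparisons and searches for a leading bit as word operations. A backward pass computes all $b(w)$ and $u(g)$, and checks \eqref{equ:sum}. A forward pass then stores the set of inputs that reach each wire in the form $a+V$, with a reduced echelon basis of $V$.

At a butterfly $g$, we reject if the two incoming directions differ. By Lemmas~\ref{lem:cell} and~\ref{lem:tiles}, this never happens for $\pi\in\A_n$. Otherwise the incoming sets are $z_0+V$ and $z_1+V$, and \eqref{equ:port} reads $u(g)\in V^\perp$, $z_0\cdot u(g)=0$ and $z_1\cdot u(g)=1$. If this holds, the outgoing set is $z_0+(V+\langle z_0+z_1\rangle)$. Each of the $nN/2$ butterflies costs $O(n)$ operations.

\section{Proof of Theorem~\ref{trm:size}}\label{sec:size}
Lemma~\ref{lem:split} yields the existence of $\lambda$ and, with the values of Lemma~\ref{lem:small}, its lower bound. The main step is the upper bound of Lemma~\ref{lem:upper}. Lemma~\ref{lem:ct} shows that Cooley-Tukey fields grow more slowly, and Lemma~\ref{lem:iso} passes from fields to graphs.

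\subsection{Fields with a constant subspace}
\begin{lem}\label{lem:split}
Let $n=p+q$ with $p,q\ge1$, and let $\dim U=p$. The flag fields with $V_p=U$ everywhere are in bijection with the families of $2^q$ fields of order $p$ and $2^p$ fields of order $q$. In particular,
\begin{equation}\label{equ:super}
a_n\ge\binom np_2a_p^{2^q}a_q^{2^p}.
\end{equation}
\end{lem}
\begin{proof}
For $k\le p$ we have $V_k\subseteq U$ and $U^\perp\subseteq V_k^\perp$. Condition \eqref{equ:field} for these $k$ thus says that $(V_0,\dots,V_p)$ depends on $y$ only modulo $U^\perp$, and is a flag field on each of the $2^q$ sets $(x_0+U)\times G/U^\perp$. An origin and a pair of dual bases identify such a set with $\F^p\times\F^p$.

Likewise, \eqref{equ:field} for $k\ge p$ says that $(V_p/U,\dots,V_n/U)$ is a flag field on each of the $2^p$ sets $G/U\times(y_0+U^\perp)$. No condition links two of these fields. Different subspaces $U$ give different fields, which yields \eqref{equ:super}.
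\end{proof}

\subsection{Fields of order at most four}
\begin{lem}\label{lem:small}
The values of $a_n$ and $c_n$ for $n\le4$ are those of Table~\ref{tab:size}.
\end{lem}
\begin{proof}
The case $n=1$ is clear, so let $n\ge2$. By Lemma~\ref{lem:cell}, $V_1$ depends only on $x$, and $V_{n-1}$ only on $y$. Let $S$ be the span of the lines $V_1(x)$, and $T$ the span of the lines $V_{n-1}(y)^\perp$. As $V_1(x)\subseteq V_{n-1}(y)$ for all $x$ and $y$, we have $T\subseteq S^\perp$.

For $n=2$, this makes $V_1$ constant, so $a_2=c_2=3$. For $n=3$, it makes $V_1$ or $V_2$ constant, so Lemma~\ref{lem:split} gives $a_3=c_3=2\cdot7\cdot3^2-21=105$. For $n=4$, the number of fields in which $V_1$ or $V_3$ is constant is likewise
\[
2\cdot15\cdot105^2-15\cdot7\cdot3^4=322\,245.
\]

In the other fields of order $4$, $S$ is one of the $35$ planes and $T=S^\perp$. Using dual bases, write $x=(x',x'')$ and $y=(y',y'')$ in $\F^2\times\F^2$, with $S=\{x''=0\}$ and $T=\{y'=0\}$. The pairs $x+V_1(x)$ cut each coset of $S$ into two lines, which must be parallel. The same holds for $T$. Hence
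\[
V_1=\langle(v(x''),0)\rangle,\qquad V_3^\perp=\langle(0,u(y'))\rangle
\]
for two non-constant maps $v,u:\F^2\to\F^2\setminus\{0\}$. Any two such maps satisfy \eqref{equ:field} for $k=1,3$, and it remains to choose $V_2$.

For a non-zero $z\in\F^2$, let $\bar z$ be the non-zero vector orthogonal to $z$. A \emph{match} is a pair of affine lines $\ell,\ell'\subset\F^2$ such that $v$ has a constant value $v_0$ on $\ell$, $u$ has a constant value $u_0$ on $\ell'$, and the directions of $\ell$ and $\ell'$ are $\langle\bar u_0\rangle$ and $\langle\bar v_0\rangle$. Its \emph{region} is $\{x''\in\ell,\ y'\in\ell'\}$. It is a coset of $V_3\times V_1^\perp$ on which $V_1$ and $V_3$ are constant. A point of a region determines the match, so the regions are disjoint.

On a tile of level $2$ with $V_2\ne S$, both $V_1=V_2\cap S$ and $V_3=V_2+S$ are constant. The projections of this tile on $x''$ and $y'$ therefore form a match. So $V_2=S$ outside the regions. This value satisfies \eqref{equ:field} there, since the regions are unions of cosets of $S\times T$. A tile of level $2$ that meets a region is contained in it, and the choices of $V_2$ on a region are the $a_2=3$ flag fields on $V_3/V_1$. A pair $(v,u)$ with $m$ matches thus gives $3^m$ fields.

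To sum $3^m$, use the $3\times3$ grid $(\F^2\setminus\{0\})^2$. A line of direction $\langle d\rangle$ on which $v=v_0$ marks the square $(v_0,\bar d)$. A line of direction $\langle d\rangle$ on which $u=u_0$ marks the square $(\bar d,u_0)$. Then $m$ is the number of squares marked by both maps. According to the sizes of their fibres, the $78$ maps $v$ have three types:
\begin{itemize}
\item $24$ maps of type $3+1$, which mark a full row;
\item $18$ maps of type $2+2$, which mark two squares of a column;
\item $36$ maps of type $2+1+1$, which mark one square.
\end{itemize}
Within a type, all placements are equally frequent. The same holds for $u$ with rows and columns exchanged. The average of $3^m$ for each pair of types is therefore
\[
\begin{array}{c|ccc}
&3+1&2+2&2+1+1\\\hline
3+1&3&11/3&5/3\\
2+2&11/3&17/9&13/9\\
2+1+1&5/3&13/9&11/9
\end{array}
\]
Weighting by the numbers of maps gives
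\[
\sum_{v,u}3^m=1728+612+1584+2\,(1584+1440+936)=11\,844.
\]
Hence $a_4=322\,245+35\cdot11\,844=736\,785$. A field with non-constant $V_1$ and $V_3$ is Cooley-Tukey exactly when $V_2$ is constant, and then $V_2=S$. Hence $c_4=322\,245+35\cdot78^2=535\,185$.
\end{proof}

\subsection{An upper bound for all orders}
We reconstruct a flag field one output at a time. The cells found for earlier outputs leave few options for most of the remaining ones. Set
\[
\rho_i=\frac{2^{i+1}-1}{2^i-1},\qquad
\kappa=\prod_{i\ge1}\rho_i^{2^{-i}}=\prod_{j\ge2}(2^j-1)^{2^{-j}},\qquad
K=\kappa^{n2^{n-1}}.
\]
The terms $j\le6$ contribute less than $1.2396$ to $\log_2\kappa$, and the others less than $\sum_{j\ge7}j2^{-j}=1/8$. So $\log_2\kappa<1.3646$ and $\kappa<2.576$.

\begin{lem}\label{lem:upper}
We have $a_n\le K$, and the flag fields can be listed without repetition in time $KN^{O(1)}$.
\end{lem}
\begin{proof}
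In a flag field, the \emph{tree of $y$} consists of the cells whose output side contains $y$. By Lemma~\ref{lem:cell}, the input sides of its cells of stage $k$ partition $G$. Each of them is the union of two cosets of $V_{k-1}$, which for $k>1$ are input sides of stage $k-1$ in the same tree. A cell of this tree is \emph{new at $y$} if $y$ is the smallest element of its output side, and \emph{old at $y$} otherwise.

The following procedure builds a list of rectangles, each with a stage. Starting with the empty list, it calls $\mathrm{Visit}(y,G,n)$ for $y=0,\dots,N-1$. For an affine subspace $A$ of dimension $k\ge1$, the call $\mathrm{Visit}(y,A,k)$ does the following.
\begin{enumerate}
\item Find the smallest $j\ge0$ such that the list contains a rectangle $A'\times B'$ of stage $k-j$ with $A'\subseteq A$ and $y\in B'$. Take the first such rectangle. If there is none, set $j=k$ and let $A'$ be a point of $A$.
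\item If $j=0$, let $V$ be the orthogonal of the direction of $B'$. Otherwise, \emph{choose} a hyperplane $V$ of the direction of $A$ that contains the direction of $A'$, and append $A\times(y+V^\perp)$ with stage $k$. There are $2^j-1$ options.
\item If $k>1$, call $\mathrm{Visit}(y,\cdot,k-1)$ on the two cosets of $V$ in $A$, in a fixed order.
\end{enumerate}
The \emph{weight} of a run is the product of the numbers of options of its choices. If the choices are made uniformly at random, a run of weight $w$ has probability $1/w$, as in Knuth's estimate of backtrack trees \cite{Knuth}. At most $K$ runs therefore have weight at most $K$.

Fix a flag field. We claim that exactly one run lists its cells. Suppose that, before round $y$, the list consists of the trees of the smaller outputs. The listed cells with $y$ in their output side are then the cells that are old at $y$. Consider a call in which $A$ is the input side of a cell $C$ of stage $k$ in the tree of $y$. Nothing inside $A$ has yet been appended in this round, so step 1 sees only old cells. If $C$ is old, it is found with $j=0$. If $C$ is new, then $A'$ lies in one half of $A$, so the subspace $V_{k-1}$ of $C$ is among the options. It is the only option that appends a cell of the field. In both cases, step 3 continues along the tree of $y$. The claim follows by induction.

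Let $j(C)$ be the value of $j$ when $C$ is appended in this run. The key estimate is
\begin{equation}\label{equ:key}
\#\{C\text{ of stage }k\mid j(C)>i\}\le2^{n-1-i}\qquad(1\le i<k).
\end{equation}
Indeed, let such a cell $C$ be new at $y$. The tree of $y$ has $2^i$ cells of stage $k-i$ whose input sides lie in that of $C$. As $j(C)>i$, all of them are new at $y$. Any one of them determines $y$, which is the minimum of its output side. It then determines $C$, which is its ancestor of stage $k$ in the tree of $y$. Different cells $C$ thus give disjoint sets of $2^i$ cells of stage $k-i$. That stage has only $2^{n-1}$ cells, which proves \eqref{equ:key}.

As $2^j-1=\rho_1\cdots\rho_{j-1}$, the weight of the run is
\[
\prod_C\bigl(2^{j(C)}-1\bigr)\le\prod_{k=1}^n\prod_{i=1}^{k-1}\rho_i^{2^{n-1-i}}\le K.
\]
The cells determine the field, so $a_n\le K$.

To list the fields, explore all runs by backtracking, and abandon a partial run when its weight exceeds $K$. A run makes fewer than $N^2$ calls. By the same probability argument, at most $K$ partial runs survive after any given number of calls. At the end of a run, we test in time $N^{O(1)}$ whether the list is the set of cells of a flag field. Each field is found exactly once.
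\end{proof}

\subsection{Number of Cooley-Tukey fields}
\begin{lem}\label{lem:ct}
For every $n$, $\log_2c_n\le\frac58\,n2^{n-1}$.
\end{lem}
\begin{proof}
We have $\binom np_2\le2^{p(n-p)}\prod_{i\ge1}(1-2^{-i})^{-1}<3.5\cdot2^{p(n-p)}$ and $\sum_p2^{-(p-n/2)^2}<2.2$. So $G$ has fewer than $2^{n^2/4+3}$ subspaces. Put
\[
d_n=\tfrac5{16}\,n-2^{-n}\log_2c_n,\qquad\varepsilon_n=(n^2/4+3)\,2^{-n}.
\]
By definition, $c_n\le\sum_{0<p<n}\binom np_2c_p^{2^{n-p}}c_{n-p}^{2^p}$ for $n\ge2$, and therefore
\[
d_n\ge\min_{0<p<n}(d_p+d_{n-p})-\varepsilon_n.
\]
Lemma~\ref{lem:small} for $n\le4$, and then this recurrence, give the following bounds.
\[
\begin{array}{c|cccccccccccc}
n&1&2&3&4&5&6&7&8&9&10&11&12\\\hline
1000\,\varepsilon_n\le&&&&&290&188&120&75&46&28&17&10\\
1000\,d_n\ge&312&228&98&60&36&8&38&45&50&40&27&6
\end{array}
\]
For $n\ge13$ we have $\varepsilon_n<0.006$. By induction, $d_n\ge0.006>0$ for all $n$.
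\end{proof}

\subsection{Isomorphic dataflows}
By Theorem~\ref{trm:enum}, the isomorphism class of a dataflow depends only on the flag field.

\begin{lem}\label{lem:iso}
At most $2^{6N}$ flag fields have a dataflow isomorphic to a given directed graph.
\end{lem}
\begin{proof}
An isomorphism labels the inputs and the outputs of the graph by elements of $G$, and these labels determine the tiles. Fix an output vertex. Its ancestors form a complete binary tree whose leaves are the inputs. The labels below a vertex of stage $k$ form an affine subspace of dimension $k$. It can be distributed to the two children, as two affine halves, in $2(2^k-1)<2^{k+1}$ ways. Starting from the root, we get at most $\prod_k2^{(k+1)2^{n-k}}<2^{3N}$ labellings of the inputs. The same bound holds for the outputs, by symmetry.
\end{proof}

\subsection{Proof of Theorem~\ref{trm:size}}
Table~\ref{tab:size} follows from Lemma~\ref{lem:small}, from \eqref{equ:count}, and from the number $\prod_{k=1}^n(2^k-1)$ of flags.

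By \eqref{equ:super}, the sequence $2^{-n}\log_2a_n$ is superadditive. Fekete's lemma shows that $a_n^{1/(n2^{n-1})}$ converges to its supremum $\lambda$, and Lemma~\ref{lem:upper} gives $\lambda\le\kappa<2.576$. Applying \eqref{equ:super} with $p=q=4$ and $\binom84_2=200\,787$, we get
\[
\log_2\lambda\ge\frac{\log_2a_8}{1024}\ge\frac{\log_2200\,787+32\log_2736\,785}{1024}>\frac{17.6+32\cdot19.49}{1024}=0.62625.
\]
In particular $\lambda>1.543$. The estimate of $|\A_n|$ follows from \eqref{equ:count} and Stirling's formula.

By Lemma~\ref{lem:iso}, the number of non-isomorphic dataflows lies between $2^{-6N}a_n$ and $a_n$, which proves the second item. All fields have the same number of algorithms. By Lemmas~\ref{lem:ct} and~\ref{lem:iso}, the proportion in the third item is thus at most
\[
2^{6N}c_n/a_n\le2^{(0.625-0.62625+o(1))\,n2^{n-1}}.
\]
The last item follows from Lemma~\ref{lem:upper}, since $1.3646/0.62625<2.18$.\qed

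\section{Proof of Theorem~\ref{trm:other}}\label{sec:otherproof}
\mypar{Single butterflies} Call a row vector \emph{pure of level $k$} if it equals $\pm(-1)^{x\cdot y}$, for a fixed sign and a fixed $y$, on an affine subspace of dimension $k$, and vanishes elsewhere. The outputs compute pure rows of level $n$. We show by backward induction that every wire computes a pure row.

Let a butterfly receive the rows $r$ and $s$, and suppose that $r+s$ and $r-s$ are pure. As $r$ and $s$ have integer entries, $r+s$ and $r-s$ are congruent modulo $2$. They therefore have the same support $A$, say of dimension $k$. They are linearly independent, so their ratio on $A$ is $(-1)^{f(x)}$ for a non-constant affine function $f$. Then $r$ and $s$ are the restrictions of $r+s$ to $\{f=0\}$ and $\{f=1\}$, and both are pure of level $k-1$.

Every butterfly thus maps two wires of some level $k-1$ to two wires of level $k$. The wires of level $0$ are the $N$ inputs, and a wire of level less than $n$ must enter a butterfly. The butterflies therefore form $n$ successive arrays of size $N/2$.

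\mypar{Sparse factorizations} The bijection is given by Lemmas~\ref{lem:tiles} and~\ref{lem:fact}. The cyclic group of order $2^n$ has one subgroup of each order, hence a single flag field.

\mypar{Unitary circuits} We examine the equality case in the argument of \cite{Ailon}. The potential
\[
\Phi(M)=-\sum_{i,x}|M[i,x]|^2\log_2|M[i,x]|^2
\]
equals $0$ at $I$ and $nN$ at $F/\sqrt N$. Unitary monomial factors do not change it. A gate acting on the unit rows $r$ and $s$ preserves $m_x=|r(x)|^2+|s(x)|^2$, and $\sum_xm_x=2$. With $h$ the binary entropy function, these two rows contribute
\[
\sum_{m_x>0}m_x\Bigl(-\log_2m_x+h\bigl(|r(x)|^2/m_x\bigr)\Bigr)
\]
to $\Phi$. A gate therefore increases $\Phi$ by at most $2$, and in an optimal circuit every gate attains this bound. Its incoming rows then have disjoint supports, and its outgoing rows have equal moduli in every column. Hence all four entries of the gate have modulus $1/\sqrt2$.

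By induction over the gates, at most one path joins a given input to a given wire, and a path through $\ell$ gates gives an entry of modulus $2^{-\ell/2}$. So every path from an input to an output crosses exactly $n$ gates. All paths from the inputs to a given wire then cross the same number of gates, which we take as the level of the wire. As above, the gates form $n$ arrays.

Conversely, take a flag field and the factorization built in Lemma~\ref{lem:fact}. Up to permutations, $M_k$ consists of one $2\times2$ block per cell, with the unimodular entries of \eqref{equ:step}. Let $y_0$ and $y_1$ lie in the output sides of the two outgoing tiles. Then $\chi(\cdot,y_0-y_1)$ is the non-trivial character of $V_k/V_{k-1}$, so $\chi(a(t_1)-a(t_0),y_0-y_1)=-1$. The two rows of the block are therefore orthogonal. Dividing the blocks by $\sqrt2$ gives an optimal unitary circuit.\qed

\section{Conclusion}
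Flag fields describe every butterfly circuit for the WHT, and the linear algorithms account for the constant fields. Algorithms that are not Cooley-Tukey first appear on $16$ points, and they are almost all algorithms for large sizes. We have not determined the exact value of $\lambda$. We also do not know whether any two algorithms are connected by successive replacements of $4$-point subtransforms, which would allow a local search over all dataflows.

\end{document}
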